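# A Short Proof That the Moment Estimator Is Minimax Unbiased under Local *l*-Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the local $l$-diversity mechanism, a respondent reports a random set of $l$ out of $k$ categories that contains the true one, where $1\le l<k$. Nayak and Zhai (2019) proved that, under random sampling and squared error loss, a method of moments estimator of the category probabilities is minimax among linear unbiased estimators. We give a short and self-contained proof of their theorem, which also shows that the minimax estimator in this class is unique. The proof treats one coordinate at a time and, for each, applies unbiasedness at just two distributions. It needs no matrix inverse, derivative or information inequality. Changing one step extends the result to all unbiased estimators, linear or not. This wider minimaxity can also be deduced from recent information bounds, so our contribution is the simplicity of the argument.

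**Key words and Phrases:** Local $l$-diversity; method of moments; minimaxity; randomized response; unbiased estimator of zero.

## 1. Introduction

Randomized response (RR), which goes back to Warner (1965), lets a survey learn about a population without seeing anyone's true answer. When an RR procedure has more possible reports than there are categories, the category probabilities generally have many unbiased estimators, and one has to choose among them. The usual choice is to count the reports that point to each category and then correct the counts for bias. This discards all information about which categories were reported together, so its optimality requires a proof.

To fix notation, suppose a variable $X$ takes the values $c_1,\dots,c_k$ with unknown probabilities $\pi=(\pi_1,\dots,\pi_k)'$. Each of $n$ independently sampled respondents reports a randomized version $Z$ of $X$. Let $S$ be the vector of frequencies of the possible reports. An estimator is *linear* if it equals $LS/n$ for a fixed matrix $L$. Constant terms can be absorbed in $L$, because the frequencies add up to $n$. An estimator $\hat\pi$ is *unbiased* if $E_\pi\hat\pi=\pi$ for every probability vector $\pi$, and its normalized risk is

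$$R(\hat\pi;\pi)=nE_\pi\|\hat\pi-\pi\|^2. \tag{1.1}$$

It is *minimax* in a class if it minimizes $\sup_\pi R(\hat\pi;\pi)$ over that class.

Nayak and Zhai (2019) introduced the local $l$-diversity mechanism, in which the true category is reported together with $l-1$ others chosen at random. Their main result, Theorem 4.1 of that paper, says that the corrected counts are minimax among linear unbiased estimators. The purpose of this paper is to prove that theorem from the definitions. The idea is that a linear unbiased estimator of zero must average to zero both over the reports that contain $c_i$ and over those that do not. The $i$th corrected count distinguishes only these two kinds of reports. Hence the two are uncorrelated at the uniform distribution, which is where the corrected counts have their largest risk.

Section 2 reviews the existing proofs and the classical ideas that we use. Section 3 describes the mechanism, states the results and compares the arguments. Section 4 offers some closing comments, and the proofs are in the appendix.

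## 2. A Brief Review of Existing Proofs

Throughout, $\pi_u=(1/k,\dots,1/k)'$ is the uniform distribution and $P$ is the transition probability matrix of an RR procedure. None of the results reviewed here is assumed in our proofs.

### 2.1. Least Squares Arguments

Nayak and Zhai (2019) start from a trace inequality of Chai and Nayak (2019), which gives the best linear unbiased estimator at a fixed $\pi$. At $\pi_u$, this estimator has $L=(P'P)^{-1}P'$. They calculate $P'P$, invert it, show that the resulting risk is largest at $\pi_u$, and then verify that $LS/n$ is the moment estimator.

Related arguments have been given under local differential privacy (LDP). For procedures built from balanced incomplete block designs, Paterson and Stinson (2026, Theorem 4.4) identify the counting estimator with the Moore–Penrose inverse of $P$, using the form of $P'P$ and of its inverse. Pan (2026, Section 3) combines symmetrization, minimum norm least squares and a Cramér–Rao type bound.

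### 2.2. Information Bounds

Park et al. (2023, Theorem 3.9) proved that block design procedures with an optimal block size minimize the maximum squared error risk among all unbiased LDP schemes. They deduce this from the asymptotic lower bound of Ye and Barg (2018).

Shvets (2026, Sections 2, 3 and 6) considers general channels with $k\ge3$. He defines a canonical estimator through the inverse Fisher information at $\pi_u$ and calculates its risk for permutation invariant channels. He also bounds the risk of every unbiased estimator from below by a score identity at $\pi_u$. Applied to local $l$-diversity, these results yield minimaxity among all unbiased estimators. This is the most direct earlier route that we know.

### 2.3. Unbiased Estimators of Zero

An unbiased estimator has the least variance at a given parameter value if it is uncorrelated there with every unbiased estimator of zero. This principle is classical; see Lehmann and Scheffé (1950) and Rao (1952). Bounding a variance by comparing two parameter values is the idea of Hammersley (1950) and Chapman and Robbins (1951). We use both ideas. We also follow Chai and Nayak (2019) and Nayak and Zhai (2019) in taking $\pi_u$ as the least favorable distribution.

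## 3. Minimaxity under Local *l*-Diversity

### 3.1. The Randomization Mechanism

Fix integers $1\le l<k$. We record a report by its indicator vector, so the output space $\mathcal S_Z$ consists of the $z\in\{0,1\}^k$ with exactly $l$ ones. Let $E_{[i]}=\{z\in\mathcal S_Z:z_i=1\}$ be the set of reports that contain $c_i$. Given $X=c_i$, the mechanism draws $Z$ uniformly from $E_{[i]}$. Thus, with $a_l=1/\binom{k-1}{l-1}$,

$$P_\pi(Z=z)=a_l\sum_{j=1}^k z_j\pi_j,\qquad z\in\mathcal S_Z. \tag{3.1}$$

In particular, $Z$ is uniform on $E_{[i]}$ when $\pi_i=1$, and it is uniform on $\mathcal S_Z$ when $\pi=\pi_u$.

### 3.2. Statistical Estimation

Let $Z^{(1)},\dots,Z^{(n)}$ be independent reports with distribution (3.1), where $n\ge1$, and let $V_i$ be the number of them that contain $c_i$. The moment estimator $\hat\pi_*$ has coordinates

$$\hat\pi_{i*}=\frac{k-1}{k-l}\cdot\frac{V_i}{n}-\frac{l-1}{k-l},\qquad i=1,\dots,k. \tag{3.2}$$

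Put $M=l+(l-1)^2/(k-l)$. The following is the theorem of Nayak and Zhai (2019), with uniqueness added.

**Theorem 3.1.** *Let $1\le l<k$ and $n\ge1$. Under (3.1) and the risk (1.1), $\hat\pi_*$ is the unique minimax estimator of $\pi$ among all unbiased estimators that are linear in $S$. Its maximum risk is $M-1/k$.*

The restriction to linear estimators can be removed by changing one step of the proof.

**Theorem 3.2.** *Under the same assumptions, $\hat\pi_*$ is the unique minimax estimator of $\pi$ among all unbiased estimators that are functions of $Z^{(1)},\dots,Z^{(n)}$.*

Both theorems are proved in the appendix. The proof of Theorem 3.1 does not depend on Theorem 3.2.

### 3.3. Comparison with Other Proofs

The arguments of Section 2.1 first solve an optimization problem over matrices and then have to recognize the solution as the counting estimator. The score argument of Section 2.2 differentiates the unbiasedness condition and applies an information inequality in $k-1$ dimensions. One must then evaluate and invert the information matrix, and check that (3.2) attains the bound.

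In our proof of Theorem 3.1, all of these steps are replaced by the two equations in (5.3). They state that a real function has mean zero under the two uniform distributions noted after (3.1). The only calculation concerns $\hat\pi_*$ itself, namely its mean and the number $M$. The earlier methods do apply to more general designs, whereas ours gains its brevity from the structure of this one.

## 4. Discussion

The proof explains why nothing is lost, in the minimax sense, by ignoring which categories are reported together. Suppose that all categories other than $c_i$ are equally likely. Then the probability of a report depends only on whether it contains $c_i$, and any further use of the report adds noise to an unbiased estimate of $\pi_i$. The distribution $\pi_u$ has this property for every $i$ at once, and it is also the worst case for $\hat\pi_*$. In this form, the proof of Theorem 3.2 is the Lehmann–Scheffé argument for a binomial count, written out in full and applied to each coordinate.

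Both theorems concern a fixed mechanism, squared error loss and unbiased estimators. Unbiasedness cannot simply be dropped. For $l\ge2$, the estimator $\hat\pi_*$ can have negative coordinates, and projecting it onto the probability simplex lowers its risk.

## 5. Appendix

### A. Proof of Theorem 3.1.

*Proof.* Let $f(z)\in\mathbb R^k$ be the column of $L$ that belongs to the report $z$. Then $LS/n$ is the average of the independent vectors $f(Z^{(1)}),\dots,f(Z^{(n)})$. So it is unbiased if and only if $E_\pi f(Z)=\pi$ for all $\pi$, and in that case

$$R(LS/n;\pi)=E_\pi\|f(Z)\|^2-\|\pi\|^2. \tag{5.1}$$

By (3.2), $\hat\pi_*$ corresponds to the function $f_*$ with coordinates

$$f_{i*}(z)=\begin{cases}1 & \text{if } z\in E_{[i]},\\[2pt] -\dfrac{l-1}{k-l} & \text{otherwise.}\end{cases} \tag{5.2}$$

Given $X=c_i$, we have $f_{i*}(Z)=1$. Given any other category, $Z\in E_{[i]}$ with probability $(l-1)/(k-1)$, so $f_{i*}(Z)$ has mean zero. Hence $\hat\pi_*$ is unbiased. As every report has $l$ ones, $\|f_*(z)\|^2=M$ for all $z$. Thus $R(\hat\pi_*;\pi)=M-\|\pi\|^2$, whose maximum is $M-1/k$, attained at $\pi_u$.

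Now let $LS/n$ be any linear unbiased estimator and put $g=f-f_*$, so that $E_\pi g(Z)=0$ for all $\pi$. Fix $i$. Taking first $\pi_i=1$ and then $\pi=\pi_u$ gives

$$\sum_{z\in E_{[i]}}g_i(z)=0\qquad\text{and}\qquad\sum_{z\in\mathcal S_Z}g_i(z)=0. \tag{5.3}$$

So $g_i$ sums to zero on $E_{[i]}$ and on its complement. Since $f_{i*}$ is constant on each of these sets, $\sum_z f_{i*}(z)g_i(z)=0$. As $Z$ is uniform under $\pi_u$, the cross terms in $E_{\pi_u}\|f_*(Z)+g(Z)\|^2$ therefore vanish, and (5.1) gives

$$\sup_\pi R(LS/n;\pi)\ \ge\ R(LS/n;\pi_u)\ =\ M-\frac1k+E_{\pi_u}\|g(Z)\|^2.$$

The last term is positive unless $g=0$, that is, unless $LS/n=\hat\pi_*$. □

### B. Proof of Theorem 3.2.

*Proof.* Let $\hat\pi$ be unbiased and put $g=\hat\pi-\hat\pi_*$, now a function of the whole sample $\omega\in\mathcal S_Z^{\,n}$. Fix $i$. For $x\ge1$, choose $\pi$ proportional to the vector with $1+l(x-1)$ in position $i$ and $1$ elsewhere. By (3.1), a report $z$ has probability proportional to $l+l(x-1)z_i=lx^{z_i}$, so a sample $\omega$ has probability proportional to $x^{V_i(\omega)}$. Since $E_\pi g_i=0$,

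$$\sum_\omega g_i(\omega)\,x^{V_i(\omega)}=0\qquad\text{for all } x\ge1.$$

All coefficients of this polynomial in $x$ must vanish. Hence $g_i$ sums to zero on each set $\{\omega:V_i(\omega)=v\}$, and by (3.2), $\hat\pi_{i*}-1/k$ is constant on each such set. All samples are equally likely under $\pi_u$, so $E_{\pi_u}[(\hat\pi_{i*}-1/k)g_i]=0$. Adding over $i$, we get

$$\sup_\pi R(\hat\pi;\pi)\ \ge\ R(\hat\pi;\pi_u)\ =\ R(\hat\pi_*;\pi_u)+nE_{\pi_u}\|g\|^2.$$

We showed above that $R(\hat\pi_*;\pi_u)$ is the maximum risk of $\hat\pi_*$. The last term is positive unless $\hat\pi=\hat\pi_*$. □
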